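\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sub}{\mathrm{sub}}

\title{A Universal Law of Over-parameterization for\\ Out-of-Distribution Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larger models and ensembles tend to be more robust to distribution shift. Existing explanations compute the risk of a particular estimator on a particular data model. We prove that size is \emph{necessary} for any predictor that fits label noise, and we determine how much is needed. For every input distribution, target function and set of $m$ features, every linear predictor that fits $n$ noisy labels below the noise level $\sigma^2$ has excess risk at least $c\sigma^2\min\{1,\gamma n/m\}$ under some covariate shift of transfer exponent $\gamma$. For $m\ge4\gamma n$ this rate is attained by minimum-norm interpolation, and it is also attained by ensembles, with $m$ counting all their features. Benign overfitting can therefore survive the shift exactly when $m/n\gg\gamma$.

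For Kullback--Leibler shifts of radius $k$ and noise $\pm\sigma$ we find the exact constant. The optimal risk over all feature maps and all interpolation rules is asymptotic to $\psi\sigma^2n/m$, where $\psi-1-\log\psi=2k$. For subpopulations of mass $1/B$ the threshold is $m/n\gg1+\log B$. The lower bound extends to fully trained networks with finite-precision weights or polynomial activations.
\end{abstract}

\section{Introduction}

Enlarging a network or averaging several networks often improves out-of-distribution (OOD) accuracy \cite{wortsman}. Hao, Lin, Zou and Zhang \cite{hao} proposed an explanation within benign overfitting \cite{bartlett}. In their ReLU random feature model the in-distribution (ID) excess risk vanishes while the OOD excess risk does not. Part of the latter decays like the inverse width, and ensembling reduces the same part.

An analysis of one model cannot tell whether the extra parameters are needed. Better features or a better training rule might give the same robustness at the size that suffices in distribution. We show that they cannot.

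Let $\mu$ be the training distribution and $g$ the regression function. We measure a trained predictor $f$ by
\begin{equation}\label{eq:risk}
\cL_\gamma(f)=\sup\big\{\E_Q(f-g)^2:\ Q(A)\le\mu(A)^{1/\gamma}\text{ for all events }A\big\}.
\end{equation}
The transfer exponent $\gamma\ge1$ describes the severity of the shift, and $\cL_1$ is the ID excess risk. For $m\ge4\gamma n$, the smallest risk of an interpolator with $m$ features turns out to be
\[
\cL_\gamma\ \asymp\ \sigma^2\,\frac{\gamma\,n}{m}.
\]
The shift \emph{multiplies} the number of parameters needed per sample. In detail, we prove the following.
\begin{itemize}
\item The lower bound holds with no assumption on $\mu$, $g$, the features or the algorithm (Theorem~\ref{thm:lower}). It has versions for trained networks (Corollary~\ref{cor:deep}).
\item Minimum-norm interpolators and their ensembles attain it. Centered ReLU random features attain it while their total number is at most of the order of the input dimension (Theorem~\ref{thm:upper}).
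\item For Kullback--Leibler (KL) shifts and noise $\pm\sigma$, Gaussian features are optimal including the constant (Theorem~\ref{thm:sharp}).
\item For subpopulation shifts we find the threshold for vanishing risk, and the rate up to a logarithm (Theorem~\ref{thm:sub}).
\end{itemize}
Two points separate these results from earlier ones.
\begin{itemize}
\item Known lower bounds for arbitrary features \cite{holz,ghosh} concern $\gamma=1$. They give no reason to grow beyond $m\gg n$. We show that throughout $n\ll m\le\gamma n$ the ID risk can vanish, yet every overfitting predictor has OOD risk of constant order or more.
\item The law of robustness of \cite{bubeck} bounds a Lipschitz constant under isoperimetry. We bound a test error, and the input space needs no geometry.
\end{itemize}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:set} fixes the setting. Section~\ref{sec:main} states the results and Section~\ref{sec:tech} explains the method. Complete proofs are in the appendices.

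\section{Related work}\label{sec:rel}

\subsection{Learning Theory}

\paragraph{The price of interpolation.}
Muthukumar et al.\ \cite{muthu} showed, under assumptions on the features, that every interpolator has ID excess risk of order at least $\sigma^2n/m$. Holzm\"uller \cite{holz} proved a sharp version for non-degenerate feature maps. Ghosh and Belkin \cite{ghosh} allowed any training loss below the noise level. These are the closest results to ours. They whiten the features and solve a quadratic program, which is special to the $L^2$ risk. Zhu and Lu \cite{zhu} study the tail of the ID risk over training sets, whereas \eqref{eq:risk} depends on the tail of the error over test inputs. The adversarial cost of interpolation is studied in \cite{bubeck,peng}.

\paragraph{The tensor power method.}
Our starting idea is that entrywise powers of a low-rank matrix have controlled rank, as in Welch \cite{welch} and Alon \cite{alon}. Lata{\l}a and Nayar \cite{latala} used it to compare weak and strong moments of arbitrary random vectors. In our language their theorem treats one training point and gives $\gamma/m$. Combining it with the ID bounds gives $(n+\gamma)/m$. We obtain the product $\gamma n/m$ by applying the rank argument to all training points at once. We obtain exact constants by replacing powers with orthogonal polynomials.

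\paragraph{Model ensemble.}
Hao et al.\ \cite{hao} compare ensembling with widening. Clemens-Sewall and O'Reilly \cite{clemens} give sufficient ensemble sizes for random partition models, and these grow with the severity of the shift. Our lower bound applies to every way of training and weighting the members.

\subsection{Generalization Under Non-IID Distributions}

\paragraph{Classes of shifts.}
Transfer exponents were introduced in \cite{kpotufe,hanneke}. The constraint in \eqref{eq:risk} is the marginal condition of \cite{hanneke}, imposed on all events with constant one. KL balls and bounded likelihood ratios are standard in robust learning \cite{hu,duchi,ma}.

\paragraph{Interpolation under shift.}
The risks of linear and random feature interpolators under a given shift are analyzed in \cite{trip,mallinar}. Over-parameterization can harm the worst group for particular features \cite{sagawa}. This is consistent with our results: size is always necessary, and it is sufficient for suitable features.

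\section{Preliminary and Settings}\label{sec:set}

\textbf{Notation.} We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $\|\cdot\|$ for the Euclidean or operator norm. The error of $f$ is $h_f=f-g$. Positive constants $c,C$ depend only on the parameters $\kappa,\eta$ below and may change between occurrences.

\subsection{Data Settings}

The inputs $x_1,\dots,x_n$ are i.i.d.\ from a probability space $(\mathcal X,\mu)$, and $y_i=g(x_i)+\epsilon_i$ for a measurable function $g$. The noise variables are i.i.d.\ and independent of the inputs, with
\[
\E\epsilon_i=0,\qquad \E\epsilon_i^2=\sigma^2>0,\qquad \E\epsilon_i^4\le\kappa\sigma^4 .
\]

\subsection{Distributional Shift}

The function $g$ is the same at test time. Besides \eqref{eq:risk} we consider
\[
\cL^{\KL}_k(f)=\sup_{\KL(Q\|\mu)\le k}\E_Qh_f^2,\qquad
\cL^{\sub}_B(f)=\sup_{Q\le B\mu}\E_Qh_f^2 .
\]
The second is the risk on the worst subpopulation of mass $1/B$. As usual in distributionally robust learning, each supremum is evaluated at the trained predictor. Additive Gaussian shifts, under a trace condition of the kind imposed on the leading directions in \cite{hao}, are controlled by \eqref{eq:risk}.

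\begin{example}\label{ex:add}
Let $\mu=N(0,\Sigma)$, and let $\delta\sim N(0,\Sigma_\delta)$ be independent of $x$ with $\mathrm{tr}(\Sigma_\delta\Sigma^{-1})\le\tau$, where $\tau>0$. Then $\E h_f(x+\delta)^2\le\sqrt2\,\cL_{1+2\tau}(f)$ for every $f$.
\end{example}

\subsection{Model and Performance Measurement}

A model class $\F$ is a set of measurable functions chosen independently of the sample. It may depend on $\mu$ and $g$. A \emph{linear class with $m$ features} has the form
\[
\F=\Big\{f_0+\sum_{j=1}^m\theta_j\varphi_j:\ \theta\in\R^m\Big\}
\]
for arbitrary $f_0,\varphi_1,\dots,\varphi_m$. Random feature models, linearized networks and linear heads on pretrained representations are examples.

Fix $\eta\in(0,1]$. We say that $f$ \emph{overfits} if
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le(1-\eta)\sigma^2 .
\]
The case $\eta=1$ is interpolation.

We measure the size of a general class by its Hilbert function. This is the dimension $H(R)$ of the space of functions on $\F$ spanned by the maps
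\[
f\mapsto f(z_1)\cdots f(z_j),\qquad 0\le j\le R,\quad z_1,\dots,z_j\in\mathcal X .
\]
For a linear class these maps are polynomials of degree at most $R$ in $\theta$. Hence
\begin{equation}\label{eq:H}
H(R)\le\binom{m+R}{R}\le\big(e(1+m/R)\big)^R .
\end{equation}

\subsection{Model Ensemble}

Let $\Phi=(\varphi_j(x_i))\in\R^{n\times m}$. The minimum-norm interpolator has coefficients $\Phi^T(\Phi\Phi^T)^{-1}(y_i-f_0(x_i))_{i\le n}$. We write $f_{\rm ens}$ for the average of $K$ such interpolators, each with its own $m$ features. An average of $K$ members lies in a linear class with $Km$ features, however the members were trained. Learned weights add at most $K$ features, one for each offset.

\section{Main Results}\label{sec:main}

Put $\beta=\eta^2/(16\kappa)$ and $\ell=\lceil\beta n\rceil$.

\begin{theorem}[Over-parameterization is necessary]\label{thm:lower}
For every $\mu$, $g$ and $\F$, the following holds with probability at least $1-2e^{-cn}$. Every overfitting $f\in\F$ satisfies, for all $\gamma\ge1$,
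\[
\cL_\gamma(f)\ \ge\ \|f-g\|_{2\gamma}^2\ \ge\ c\,\sigma^2H(R)^{-1/R},\qquad R=\ell\lfloor\gamma\rfloor .
\]
In particular, for a linear class with $m$ features,
\[
\cL_\gamma(f)\ \ge\ c\,\sigma^2\,\frac{\gamma n}{m+\gamma n}.
\]
\end{theorem}

The general form also covers models that learn their features from the sample.

\begin{corollary}[Trained networks]\label{cor:deep}
On the event of Theorem~\ref{thm:lower}, every overfitting $f\in\F$ obeys the following bounds.
\begin{enumerate}
\item[(a)] Let $\F$ be a union of $2^b$ linear classes with $m\ge0$ features each. An example is any architecture whose hidden weights occupy $b$ bits in total and whose last layer has $m$ real weights. Then
\[
\cL_\gamma(f)\ge c\,\sigma^2\,2^{-Cb/(\gamma n)}\,\frac{\gamma n}{m+\gamma n}.
\]
\item[(b)] Let $\F=\{f_\theta:\theta\in\R^P\}$, where $f_\theta(x)$ is a polynomial of degree at most $D$ in $\theta$ for each $x$. An example is a deep network with polynomial activations and unbounded weights. Then
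\[
\cL_\gamma(f)\ge c\,\sigma^2\Big(\frac{cD\gamma n}{P+D\gamma n}\Big)^{D}.
\]
Moreover $\cL_\gamma(f)\ge c\sigma^2$ whenever $P\log(2D)\le\gamma n$.
\end{enumerate}
\end{corollary}

Some restriction on the network is unavoidable. On the real line, $3n$ ReLU units with unrestricted real weights can place arbitrarily narrow spikes at the training inputs.

We next show that the bound for linear classes is attained. For $k\ge0$, let $\psi(k)\ge1$ be the solution of
\[
\psi-1-\log\psi=2k .
\]
It satisfies $1+2k\le\psi(k)\le2+4k$. We call features \emph{Gaussian} if they are independent $N(0,1)$ variables under $\mu$. Such features exist for every atomless $\mu$.

\begin{theorem}[Width and ensembles attain the bound]\label{thm:upper}
Take $f_0=g$ and $K\ge1$.
\begin{enumerate}
\item[(a)] Suppose the $Km$ features are Gaussian and $m\ge n+2$. With $v=\sigma^2n/(K(m-n-1))$,
\[
\E\cL_\gamma(f_{\rm ens})\le2\gamma v,\qquad
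\E\cL^{\KL}_k(f_{\rm ens})=\psi(k)v,\qquad
\E\cL^{\sub}_B(f_{\rm ens})\le\psi(\log B)v .
\]
\item[(b)] Let $\mu=N(0,I_p)$. Use the centered ReLU features $\max\{w^Tx,0\}-\|w\|/\sqrt{2\pi}$ with independent $w\sim N(0,I_p/p)$. If $\min\{m,p\}\ge Cn$, then with probability at least $1-2Ke^{-cm}-3e^{-cp}$,
\[
\cL_\gamma(f_{\rm ens})\le C\gamma\Big(\frac1{Km}+\frac1p\Big)\sum_{i=1}^n\epsilon_i^2\qquad\text{for all }\gamma\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The choice $f_0=g$ isolates the cost of fitting noise, which is what the lower bounds measure. If $g$ is only known to lie in some linear class, take $f_0$ to be the least squares fit $\hat g$ in that class. Its residual vector is no longer than the noise vector, and the proof of (b) holds uniformly over the interpolated vector. The risk is then at most $2\cL_\gamma(\hat g)$ plus twice the bound in (b).
\end{remark}

For KL shifts and noise $\pm\sigma$, no feature map improves on part (a) even by a constant factor.

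\begin{theorem}[The exact constant]\label{thm:sharp}
Fix $k>0$, $\zeta>0$ and the noise law. Let $n\to\infty$ and $m/n\to\infty$. The distribution $\mu$, the target $g$ and the linear class $\F$ with $m$ features may vary arbitrarily with $n$. With probability tending to one, every interpolating $f\in\F$ satisfies
\[
\cL^{\KL}_k(f)\ge(\Psi-\zeta)\,\sigma^2\frac nm,\qquad
\Psi=\begin{cases}\psi(k)&\text{if }\epsilon_i\in\{-\sigma,\sigma\},\\ 1+2k&\text{for any other noise law.}\end{cases}
\]
\end{theorem}

The two values of $\Psi$ differ by $\log\psi(k)$. So the leading term $2k$ for large shifts is exact for every noise law.

Subpopulation shifts cannot magnify very rare events. They still force over-parameterization.

\begin{theorem}[Subpopulation shift]\label{thm:sub}
Let $\hat f$ be the output of any, possibly randomized, algorithm with values in a linear class with $m$ features. Let $r\ge1$ be an integer and let $B\ge\big(C(1+m/(rn))\big)^r$. Then
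\[
\mathbb P\Big(\hat f\text{ overfits and }\ \cL_B^{\sub}(\hat f)<c\,\sigma^2\frac{rn}{m+rn}\Big)\le4e^{-cn}.
\]
\end{theorem}

To collect these results, let $\mathcal R_\gamma$, $\mathcal R^{\KL}_k$ and $\mathcal R^{\sub}_B$ be the optimal expected risks. The infimum is over all linear classes with $m$ features and all algorithms that interpolate almost surely.

\begin{corollary}[The law]\label{cor:law}
Let $\mu$ be atomless, let $g$ be arbitrary, fix the noise law, and let $n\ge C$.
\begin{enumerate}
\item[(a)] If $m\ge4\gamma n$, then $c\sigma^2\gamma n/m\le\mathcal R_\gamma\le4\sigma^2\gamma n/m$. Moreover $\mathcal R_\gamma\to0$ if and only if $m/(\gamma n)\to\infty$.
\item[(b)] For noise $\pm\sigma$ and fixed $k>0$, $\mathcal R_k^{\KL}=(1+o(1))\,\psi(k)\sigma^2n/m$ as $n\to\infty$ and $m/n\to\infty$.
\item[(c)] $\mathcal R^{\sub}_B\to0$ if and only if $m/(n\log(eB))\to\infty$. For $m\ge4n\log(eB)$,
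\[
c\,\sigma^2\frac nm\Big(1+\frac{\log B}{\log(m/n)}\Big)\le\mathcal R^{\sub}_B\le8\sigma^2\frac nm\log(eB).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
An ensemble of $K$ members of width $m\ge2n+2$ is within a constant factor of the best single interpolator with $Km\ge4\gamma n$ features. If $m/n\to\infty$, it also attains the constant in (b). In this sense width and ensemble size matter only through their product.
\end{remark}

The denominator $\log(m/n)$ that arises from Theorem~\ref{thm:sub} cannot be dropped from that theorem.

\begin{example}\label{ex:code}
Let $g=0$, let the noise be $\pm\sigma$, and let $q$ be an odd prime. There are a distribution $\mu$, a linear class with $m=4nq^2$ features and an algorithm with the following property. With probability $1-O(1/n+1/q^2)$, the training loss is at most $\sigma^2/2$ and $\cL^{\sub}_{q}(\hat f)\le96\,\sigma^2n/m$.
\end{example}

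\section{Overview of Proof Technique}\label{sec:tech}

\subsection{Technical Lemmas}

The four lemmas below are proved in Appendix~\ref{app:aux}. In the first two, $x_1,\dots,x_n$ are independent with possibly different laws $\mu_1,\dots,\mu_n$.

\begin{lemma}[Polynomial comparison]\label{lem:poly}
Let $F$ be a real polynomial of degree at most $R$ in $n$ variables, and put $u_f(z)=F(h_f(z_1),\dots,h_f(z_n))$. If $H(R)<\infty$, there is a random variable $\Lambda\ge0$ with $\E\Lambda\le H(R)$ such that, almost surely,
\[
u_f(x_1,\dots,x_n)^2\le\Lambda\int u_f^2\,d\mu_1\cdots d\mu_n
\]
for all $f\in\F$ for which the integral is finite.
\end{lemma}

\begin{lemma}[Many-point moment inequality]\label{lem:many}
Let $\rho_r=\frac{\beta}{2e^2}H(\ell r)^{-1/(\ell r)}$. With probability at least $1-e^{-\ell}$,
\[
\rho_r\prod_{i\in S}|h_f(x_i)|^{2/\ell}\le\prod_{i\in S}\|h_f\|_{L^{2r}(\mu_i)}^{2/\ell}
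\]
for all integers $r\ge1$, all sets $S$ of $\ell$ indices, and all $f\in\F$ for which these norms are finite.
\end{lemma}

\begin{lemma}[Overfitting creates many errors]\label{lem:fit}
With probability at least $1-e^{-cn}$, every overfitting $f$ has $|h_f(x_i)|\ge a:=\eta\sigma/8$ for at least $\ell$ indices $i$.
\end{lemma}

The last lemma records two standard duality facts.

\begin{lemma}[Worst-case risks]\label{lem:dual}
(a) $\cL_\gamma(f)=\int_0^\infty\mu(h_f^2>t)^{1/\gamma}dt\ge\|h_f\|^2_{2\gamma}$.

(b) If $k>0$ and $\cL_k^{\KL}(f)<u$, then $k+\log\E_\mu e^{\lambda h_f^2}\le\lambda u$ for some $\lambda>0$.
\end{lemma}

\subsection{Proof Sketch for Theorems~\ref{thm:lower} and \ref{thm:sub}}

Consider the product $\prod_ih_f(x_i)^r$ for an interpolator $f$. On the training set its square is about $\sigma^{2rn}$. On a fresh sample its mean square is $\|h_f\|_{2r}^{2rn}$. The product has degree $rn$ in the coefficients, so the ratio of these two numbers is at most about $\binom{m+rn}{rn}$. Taking the $rn$-th root gives $\|h_f\|_{2r}^2\gtrsim\sigma^2rn/(m+rn)$. The gain comes from reaching degree $rn$ while using only the $2r$-th moment.

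The subpopulation risk does not control this moment. For Theorem~\ref{thm:sub} we hide each training input among about $B$ independent inputs and use the empirical law of each group instead.

\subsection{Proof Sketch for Theorem~\ref{thm:sharp}}

Let $\sigma=1$ and let $\nu$ be the law of $\sqrt{m/n}\,h_f$. Let $d_r$ be the smallest squared $L^2(\nu)$ norm of a monic polynomial of degree $r$. We apply Lemma~\ref{lem:poly} to products of orthogonal polynomials of $\nu$, summed over all ways to share the degree among the training points. For noise $\pm1$ this gives, in the limit,
\[
\sum_{r\ge0}z^r/d_r\le e^z\qquad\text{for all }z>0 .
\]
The standard Gaussian has $d_r=r!$ and gives equality. Mehler's formula converts this inequality without loss into $\int e^{\lambda t^2}d\nu\ge(1-2\lambda)^{-1/2}$, which bounds the KL risk from below. A compactness argument handles the dependence of $\nu$ on the data.

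\section{Conclusion}

A linear predictor that fits label noise needs a number of parameters per sample proportional to the severity of the shift. This holds for every feature map, and both wide models and ensembles attain the resulting rate.

The bounds concern the worst shift in a class and predictors that fit below the noise level. They do not constrain the risk under one fixed shift, or predictors that stay at the noise level. Two gaps remain. For Gaussian noise we locate the KL constant only between $1+2k$ and $\psi(k)$. For subpopulation shifts our rates differ by a factor of order at most $\log(m/n)$.

\appendix

\section{Details on Examples~\ref{ex:add} and \ref{ex:code}}

\paragraph{Example~\ref{ex:add}.}
Change coordinates so that $\Sigma=I$, and put $\gamma=1+2\tau$. For fixed $\delta$, the density of $x+\delta$ with respect to $\mu$ is $e^{\delta^Tx-\|\delta\|^2/2}$. H\"older's inequality gives
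\[
\mathbb P(x+\delta\in A\mid\delta)\le\mu(A)^{1/\gamma}e^{\|\delta\|^2/(4\tau)}.
\]
The eigenvalues $\alpha_i$ of $\Sigma_\delta$ sum to at most $\tau$. Hence $\E e^{\|\delta\|^2/(4\tau)}=\prod_i(1-\alpha_i/(2\tau))^{-1/2}\le\sqrt2$. Take $A=\{h_f^2>t\}$, integrate over $t$, and use Lemma~\ref{lem:dual}(a).

\paragraph{Example~\ref{ex:code}.}
We combine cuckoo hashing \cite{pagh} with the Reed--Solomon vectors described in \cite{nnw}. An input is a uniformly random triple $(j_1,j_2,\chi)$. Here $j_1\in\{1,\dots,2n\}$ and $j_2\in\{2n+1,\dots,4n\}$ are its two cells, and $\chi$ is a polynomial of degree at most two over $\mathbb F_q$. There is one feature for each cell $j$ and each point of $\mathbb F_q^2$. It indicates that $j\in\{j_1,j_2\}$ and that the point lies on the graph of $\chi$.

By Lemma~\ref{lem:prior}(e), with probability $1-O(1/n)$ we can assign each training input one of its two cells, with no cell used twice. Choose the assignment from the cells alone. In the cell assigned to $x_i$, put weight $\epsilon_i/q$ on each point of the graph of its polynomial. All other weights are zero.

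Distinct graphs meet in at most two points. A cell therefore contributes at most $2\sigma/q$ in absolute value, unless the input has the polynomial stored there, in which case it contributes $\pm\sigma$. At a training input, its assigned cell contributes exactly its label. So the expected training loss, given a successful assignment, is at most $\sigma^2(4/q^2+1/q^3)$, and Markov's inequality gives the first claim.

Also $|\hat f|\le2\sigma$ everywhere, and $|\hat f|\le4\sigma/q$ outside a set of measure at most $2/q^3$. Hence $\cL_q^{\sub}(\hat f)\le16\sigma^2/q^2+8\sigma^2/q^2=96\sigma^2n/m$.

\section{Proof for Theorem~\ref{thm:lower} and Corollary~\ref{cor:deep}}

Work on the events of Lemmas~\ref{lem:many} and \ref{lem:fit}, with $\mu_i=\mu$. Let $f$ overfit and put $r=\lfloor\gamma\rfloor$. Choose a set $S$ of $\ell$ indices with $|h_f(x_i)|\ge a$. Either $\|h_f\|_{2r}=\infty$ or Lemma~\ref{lem:many} applies. In both cases Lemma~\ref{lem:dual}(a) gives
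\[
\cL_\gamma(f)\ge\|h_f\|_{2\gamma}^2\ge\|h_f\|_{2r}^2\ge a^2\rho_r=\frac{\beta\eta^2}{128e^2}\,\sigma^2H(R)^{-1/R}.
\]
The linear case follows from \eqref{eq:H} and $R\ge\beta\gamma n/2$.

The Hilbert function of a union is at most the sum of the Hilbert functions of its parts. In Corollary~\ref{cor:deep}(a) this gives $H(R)\le2^b\binom{m+R}R$, and the claim follows.

In part (b), the maps that define $H(R)$ have degree at most $DR$ in $\theta$. Thus
\[
H(R)\le\binom{P+DR}{P}\le\min\Big\{\big(e(1+P/(DR))\big)^{DR},\ \big(e(1+DR/P)\big)^P\Big\}.
\]
The first estimate gives the displayed bound. The second gives $R^{-1}\log H(R)\le1+(P/R)(1+\log D)$, which is at most $C$ when $P\log(2D)\le\gamma n$. \qed

\section{Proof for Theorem~\ref{thm:upper}}

Let $\Phi_1,\dots,\Phi_K$ be the feature matrices of the members and let $\epsilon=(\epsilon_i)_{i\le n}$. The error $h=f_{\rm ens}-g$ is a combination of all $Km$ features. Its coefficient vector $\theta$ satisfies
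\begin{equation}\label{eq:theta}
\|\theta\|^2=\frac1{K^2}\sum_{j=1}^K\epsilon^T(\Phi_j\Phi_j^T)^{-1}\epsilon .
\end{equation}

\subsection{Gaussian features}

The inverse Wishart mean is $\E(\Phi_j\Phi_j^T)^{-1}=I_n/(m-n-1)$, so $\E\|\theta\|^2=v$. Given the sample, $h=\|\theta\|G$ where $G$ is standard Gaussian under $\mu$. Since $\mu(G^2>t)\le e^{-t/2}$, Lemma~\ref{lem:dual}(a) gives $\cL_\gamma\le2\gamma\|\theta\|^2$.

The case $k=0$ is immediate. For $k>0$ put $\lambda=(1-1/\psi(k))/2$. If $\KL(Q\|\mu)\le k$, the Gibbs variational inequality gives
\[
\lambda\E_QG^2\le k+\log\E_\mu e^{\lambda G^2}=k+\tfrac12\log\psi(k)=\lambda\psi(k).
\]
The measure $Q\propto e^{\lambda G^2}\mu$ has divergence $k$ and gives equality. So $\cL^{\KL}_k=\psi(k)\|\theta\|^2$. Finally, $Q\le B\mu$ implies $\KL(Q\|\mu)\le\log B$.

\subsection{ReLU features}

Let $X\in\R^{n\times p}$ be the input matrix and $W\in\R^{p\times Km}$ the matrix of all weights. By Lemma~\ref{lem:prior}(a), with probability at least $1-3e^{-cp}$ the singular values of $X$ lie in $[\sqrt p/2,2\sqrt p]$ and $\|W\|\le2+\sqrt{Km/p}$.

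Fix such an $X$, and let $V(w)\in\R^n$ be the feature column with weight $w$. It is a $3$-Lipschitz function of the standard Gaussian vector $\sqrt p\,w$. It equals $Xw/2$ plus an even function of $w$, and these two parts are uncorrelated. Hence
\[
\mathrm{Cov}\,V(w)\succeq XX^T/(4p)\succeq I_n/16 .
\]
Pair the columns of $\Phi_j$, and for each pair form $\Delta=(V(w)-V(w'))/\sqrt2$. These $\lfloor m/2\rfloor$ vectors are independent and centered, with the covariance above. By Lemma~\ref{lem:prior}(b) they are subgaussian with an absolute constant. Also $\Phi_j\Phi_j^T\succeq\sum\Delta\Delta^T$. Lemma~\ref{lem:prior}(c), applied after whitening, gives $\Phi_j\Phi_j^T\succeq cmI_n$ with probability at least $1-2e^{-cm}$.

When this holds for all $j$, \eqref{eq:theta} gives $\|\theta\|^2\le C\|\epsilon\|^2/(Km)$. The function $h$ has mean zero under $\mu$ and Lipschitz constant at most $L=\|W\|\|\theta\|$. Lemmas~\ref{lem:prior}(b) and \ref{lem:dual}(a) give $\cL_\gamma\le4\gamma L^2$, which is the claim. \qed

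\section{Proof for Theorem~\ref{thm:sharp}}

Rescale so that $\sigma=1$, and put $T=m/n$. Let $\nu_f$ be the law of $\sqrt T\,h_f(x)$ for $x\sim\mu$. For a law $\nu$ on $\R$ define
\[
M_\nu(\lambda)=\int e^{\lambda t^2}d\nu(t),\qquad
d_r(\nu)=\inf\Big\{\int\pi^2d\nu:\ \pi\text{ monic of degree }r\Big\}.
\]
A \emph{test} consists of a number $z>0$ and polynomials $\pi_0,\dots,\pi_J$, where $\pi_r$ has degree $r$ and leading coefficient $\alpha_r\ne0$, such that
\begin{equation}\label{eq:test}
\E\log\sum_{r=0}^J\alpha_r^2(z\epsilon_1^2)^r>z .
\end{equation}
The test \emph{rejects} $\nu$ if the Gram matrix $\Gamma=(\int\pi_r\pi_{r'}\,d\nu)_{r,r'\le J}$ exists and $\Gamma\prec I$. These notions do not depend on $n$.

\subsection{A fixed test rejects no interpolator}\label{app:step1}

Fix a test. We show that, with probability tending to one, it rejects $\nu_f$ for no interpolating $f\in\F$. The complementary event is the projection of a measurable set along $\theta\in\R^m$, so it is measurable for the completed law.

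Condition on the noise and put $t_i=\sqrt T\epsilon_i$. For $0\le R\le nJ$ define
\[
F_R(s_1,\dots,s_n)=\sum_{\substack{0\le r_1,\dots,r_n\le J\\ r_1+\dots+r_n=R}}\ \prod_{i=1}^n\pi_{r_i}(t_i)\,\pi_{r_i}(\sqrt T s_i),
\qquad a_R=F_R(\epsilon_1,\dots,\epsilon_n).
\]
The polynomial $F_R$ has degree at most $R$. The number $a_R$ is the sum of the squares of the coefficients $\prod_i\pi_{r_i}(t_i)$. Let $\Lambda_R$ be the variable that Lemma~\ref{lem:poly} provides for $F_R$.

Suppose that $f$ interpolates and $\nu_f$ is rejected. Then $u_f(x_1,\dots,x_n)=a_R$. Since $\Gamma^{\otimes n}\preceq I$, we also have $\int u_f^2\,d\mu^{\otimes n}\le a_R$. Lemma~\ref{lem:poly} therefore gives $a_R\le\Lambda_R$. Multiply by $(z/T)^R$ and sum over $R$ to obtain
\[
\prod_{i=1}^nA_T(\epsilon_i)\le\sum_R(z/T)^R\Lambda_R,\qquad
A_T(s):=\sum_{r=0}^J(z/T)^r\pi_r(\sqrt Ts)^2 .
\]
For $T>z$, the conditional mean of the right side is at most
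\[
\sum_{R\ge0}\binom{m+R}R(z/T)^R=(1-z/T)^{-m-1}=e^{n(z+o(1))}.
\]
By Markov's inequality, the conditional probability that such an $f$ exists is at most
\begin{equation}\label{eq:markov}
\exp\Big(n(z+o(1))-\sum_{i=1}^n\log A_T(\epsilon_i)\Big).
\end{equation}

We have $A_T\ge\alpha_0^2>0$, and $A_T(s)\to\sum_r\alpha_r^2(zs^2)^r$ for every $s$ as $T\to\infty$. By \eqref{eq:test}, monotone convergence and bounded convergence, there are $N$ and $\delta>0$ such that
\[
\E\min\{\log A_T(\epsilon_1),N\}\ge z+2\delta
\]
for all large $T$. Hoeffding's inequality gives $\sum_i\log A_T(\epsilon_i)\ge n(z+\delta)$ with probability tending to one. On that event \eqref{eq:markov} tends to zero.

\subsection{Laws that no test rejects}\label{app:step2}

Let $\nu$ have finite moments of all orders, and suppose that no test rejects it. We prove that
\begin{equation}\label{eq:goal}
M_\nu(1)=\infty\qquad\text{and}\qquad k+\log M_\nu(\lambda)\ge\lambda\Psi\quad\text{for all }\lambda>0 .
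\end{equation}

The support of $\nu$ is infinite. Indeed, suppose it had $J$ points. Take $\pi_0,\dots,\pi_{J-1}$ to be the orthonormal polynomials multiplied by $1/2$. Take $\pi_J$ to be a large multiple of the monic polynomial vanishing on the support. Since $\mathbb P(\epsilon_1\ne0)>0$, this is a test with $z=1$, and it rejects $\nu$.

So $\nu$ has orthonormal polynomials of all degrees, with leading coefficients $d_r^{-1/2}$. Multiply the first $J+1$ of them by $1-\delta$. Their Gram matrix is then $\prec I$, so \eqref{eq:test} must fail for every $z$. Letting $\delta\to0$ and then $J\to\infty$ gives
\begin{equation}\label{eq:master}
\E\log\sum_{r\ge0}\frac{(z\epsilon_1^2)^r}{d_r}\le z\qquad\text{for all }z>0 .
\end{equation}
For $s>0$, the polynomial $s^{-r/2}\mathrm{He}_r(\sqrt s\,t)$ is monic. Integrating Mehler's formula, Lemma~\ref{lem:prior}(d), therefore gives
\begin{equation}\label{eq:mehler}
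\sum_{r\ge0}\frac{(\omega s)^rd_r}{r!}\le\frac1{\sqrt{1-\omega^2}}\,M_\nu\Big(\frac{\omega s}{1+\omega}\Big),\qquad0<\omega<1 .
\end{equation}

\paragraph{General noise.}
Suppose $M_\nu(\lambda)<\infty$ for some $\lambda>1/2$. Choose $\omega<1$ with $\xi:=\lambda(1+\omega)>1$, and put $s=\xi/\omega$. By \eqref{eq:mehler}, $d_r\le C_\nu\,r!\,\xi^{-r}$ for a finite constant $C_\nu$. The left side of \eqref{eq:master} is then at least $\xi z-\log C_\nu$, which is impossible for large $z$. Hence $M_\nu(\lambda)=\infty$ for all $\lambda>1/2$.

Next, \eqref{eq:master} implies $z^{-1}\E\log(1+z\epsilon_1^2/d_1)\le1$. Fatou's lemma as $z\to0$ gives $d_1\ge1$, so $\int t^2d\nu\ge1$. For $\lambda\le1/2$, Jensen's inequality now gives
\[
k+\log M_\nu(\lambda)\ge k+\lambda\ge\lambda(1+2k).
\]

\paragraph{Noise $\pm1$.}
Here \eqref{eq:master} reads $\sum_rz^r/d_r\le e^z$. Integrate it against $\omega^{-1}e^{-z/\omega}dz$ on $(0,\infty)$ to get $\sum_r\omega^rr!/d_r\le(1-\omega)^{-1}$. By the Cauchy--Schwarz inequality,
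\[
\frac1{(1-\omega)^2}=\Big(\sum_r\omega^r\Big)^2\le\frac1{1-\omega}\sum_r\frac{\omega^rd_r}{r!}.
\]
Now use \eqref{eq:mehler} with $s=1$ and $\lambda=\omega/(1+\omega)$, which ranges over $(0,1/2)$. This gives
\[
M_\nu(\lambda)\ge\sqrt{\frac{1+\omega}{1-\omega}}=(1-2\lambda)^{-1/2}.
\]
Write $\psi=\psi(k)$. Since $2k=\psi-1-\log\psi$ and $\log t\le t-1$,
\[
k+\log M_\nu(\lambda)\ge\tfrac12\big(\psi-1-\log((1-2\lambda)\psi)\big)\ge\lambda\psi .
\]
For $\lambda\ge1/2$ we have $M_\nu(\lambda)=\infty$ by monotonicity. This proves \eqref{eq:goal}.

\subsection{Compactness}

We may assume $u:=\Psi-\zeta>0$. Let $\mathcal K$ be the set of laws $\nu$ such that
\[
M_\nu(1)\le e^u\qquad\text{or}\qquad k+\log M_\nu(\lambda)\le\lambda u\ \text{ for some }\lambda\in[k/u,1].
\]
The interval may be empty. Every $\nu\in\mathcal K$ satisfies $M_\nu(\min\{1,k/u\})\le e^u$. Hence $\mathcal K$ is tight, and every moment is finite and weakly continuous on $\mathcal K$. The map $(\lambda,\nu)\mapsto M_\nu(\lambda)$ is lower semicontinuous, so $\mathcal K$ is weakly compact.

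By \eqref{eq:goal}, each law in $\mathcal K$ is rejected by some test. The laws rejected by a given test form a relatively open subset of $\mathcal K$. So finitely many tests, chosen independently of $n$, reject all of $\mathcal K$. By Section~\ref{app:step1}, with probability tending to one no interpolator has $\nu_f\in\mathcal K$.

Finally, suppose $T\cL^{\KL}_k(f)<u$. After rescaling, Lemma~\ref{lem:dual}(b) gives $\lambda>0$ with $k+\log M_{\nu_f}(\lambda)\le\lambda u$. Necessarily $\lambda\ge k/u$. If $\lambda>1$, then $M_{\nu_f}(1)\le M_{\nu_f}(\lambda)^{1/\lambda}\le e^u$. In either case $\nu_f\in\mathcal K$, which completes the proof. \qed

\section{Proof for Theorem~\ref{thm:sub} and Corollary~\ref{cor:law}}

\subsection{Subpopulation shift}

Put $L=\lfloor B\rfloor$ and $\rho=\frac{\beta^2}{2e^3}\cdot\frac{rn}{m+rn}$. By \eqref{eq:H}, $\rho_r\ge\rho$. With $C=8e^3/\beta^2$, the hypothesis on $B$ gives $L\ge2$ and $L^{-1/r}\le\rho/2$.

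Generate the inputs as follows. Draw an $n\times L$ array of independent points from $\mu$, and let $x_i$ be a uniformly chosen entry of row $i$. Write $h=\hat f-g$. Let $Y_i$ be the largest value of $h^2$ on the other $L-1$ entries of row $i$, and put $\bar Y=n^{-1}\sum_iY_i$.

Given the array, the $x_i$ are independent, and their laws $\mu_i$ are uniform on the rows. For these laws,
\[
\|h\|^2_{L^{2r}(\mu_i)}\le\big(h(x_i)^{2r}/L+Y_i^r\big)^{1/r}\le\tfrac\rho2\,h(x_i)^2+Y_i .
\]
Apply Lemma~\ref{lem:many} conditionally on the array, together with Lemma~\ref{lem:fit}. Outside an event of probability at most $2e^{-cn}$, if $\hat f$ overfits then some set $S$ of $\ell$ indices has $|h(x_i)|\ge a$ and
\[
\rho\le\prod_{i\in S}\Big(\frac\rho2+\frac{Y_i}{a^2}\Big)^{1/\ell}\le\frac\rho2+\frac{\bar Y}{\beta a^2}.
\]
The last step is the inequality of arithmetic and geometric means. With $t=\beta a^2\rho/2$, we have shown that
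\[
\mathbb P(\hat f\text{ overfits and }\bar Y<t)\le2e^{-cn}.
\]

Now condition on the training sample and the randomness of the algorithm instead. The unused entries are then independent with law $\mu$. The entry that attains $Y_i$ has a law $Q\le(L-1)\mu$. So the conditional mean of $\bar Y$ is at most $\cL_B^{\sub}(\hat f)$. Whenever $\cL_B^{\sub}(\hat f)<t/2$, Markov's inequality gives $\bar Y<t$ with conditional probability at least $1/2$. Therefore
\[
\mathbb P\big(\hat f\text{ overfits and }\cL_B^{\sub}(\hat f)<t/2\big)\le4e^{-cn}. \qed
\]

\subsection{Optimal risks}

All upper bounds in Corollary~\ref{cor:law} come from Theorem~\ref{thm:upper}(a) with $K=1$. The lower bounds in (a) and (b) follow from Theorems~\ref{thm:lower} and \ref{thm:sharp} by taking expectations.

For the rate in (c), use Theorem~\ref{thm:sub} with $r=\lfloor\log B/\log(C(1+m/n))\rfloor$. If $r=0$, use Theorem~\ref{thm:lower} with $\gamma=1$ instead.

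For the threshold in (c), suppose $m\le An\log(eB)$ for a fixed $A$. Choose $\delta\in(0,1)$ with $\delta\log(C(1+4A/\delta))\le1$, and put $r=\lfloor\delta\log B\rfloor$. If $r\ge1$, then $m/(rn)\le4A/\delta$ and Theorem~\ref{thm:sub} applies. If $r=0$, then $m/n\le A(1+1/\delta)$ and Theorem~\ref{thm:lower} applies. In both cases $\mathcal R_B^{\sub}/\sigma^2$ is bounded below by a positive number that depends only on $A$ and $\kappa$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $a_1,\dots,a_{H(R)}$ be a basis of the space that defines $H(R)$. For each $z\in\mathcal X^n$ the map $f\mapsto u_f(z)$ lies in that space, so $u_f(z)=\sum_ja_j(f)b_j(z)$ for some functions $b_j$. The functions $u_f$ therefore span a space of dimension at most $H(R)$.

Let $U$ be the span of those $u_f$ that are square integrable for $\mu_1\otimes\dots\otimes\mu_n$. Let $U_0\subset U$ consist of the functions that vanish almost everywhere. Since $U_0$ has finite dimension, all its elements vanish outside a single null set. Let $e_1,\dots,e_d$ be an orthonormal basis of a complement of $U_0$ in $U$. Outside that null set, the Cauchy--Schwarz inequality gives $u(z)^2\le\|u\|_{L^2}^2\sum_je_j(z)^2$ for all $u\in U$. Take $\Lambda=\sum_je_j(x_1,\dots,x_n)^2$, whose mean is $d\le H(R)$.
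\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
If $H(\ell r)=\infty$, then $\rho_r=0$ and there is nothing to prove. Otherwise apply Lemma~\ref{lem:poly} to $F(s)=\prod_{i\in S}s_i^r$. It gives
\[
\prod_{i\in S}h_f(x_i)^{2r}\le\Lambda_{S,r}\prod_{i\in S}\|h_f\|_{L^{2r}(\mu_i)}^{2r},\qquad\E\Lambda_{S,r}\le H(\ell r).
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-\ell}$ we have, for all $S$ and $r$,
\[
\Lambda_{S,r}\le2^re^\ell\binom n\ell H(\ell r)\le(2e^2/\beta)^{\ell r}H(\ell r).
\]
Take the $\ell r$-th root.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\sigma=1$ and $N=4\kappa/\eta$. Then $\E\min\{\epsilon_1^2,N\}\ge1-\kappa/N=1-\eta/4$. By Hoeffding's inequality, $n^{-1}\sum_i\min\{\epsilon_i^2,N\}\ge1-\eta/2$ with probability at least $1-e^{-cn}$.

On this event, suppose $S=\{i:|h_f(x_i)|\ge\eta/8\}$ has at most $\beta n$ elements. Then $n^{-1}\sum_{i\notin S}\epsilon_i^2\ge1-\eta/2-\beta N=1-3\eta/4$. By the triangle inequality, the square root of the training loss is at least $\sqrt{1-3\eta/4}-\eta/8>\sqrt{1-\eta}$. So $f$ does not overfit.
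\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Put $Z=h_f^2$.

(a) Integrating tails gives $\cL_\gamma(f)\le\int_0^\infty\mu(Z>t)^{1/\gamma}dt$. For the reverse inequality, let $U$ be the rank of $Z$ from the top, with ties broken by independent randomization. Thus $U$ is uniform on $(0,1)$, and for each $t$ we have $\{Z>t\}=\{U<\mu(Z>t)\}$ almost surely. Define the probability measure
\[
Q(A)=\E\big[1_A(x)\,\gamma^{-1}U^{1/\gamma-1}\big].
\]
The weight is nonincreasing in $U$, so $Q(A)\le\int_0^{\mu(A)}\gamma^{-1}s^{1/\gamma-1}ds=\mu(A)^{1/\gamma}$. Equality holds for $A=\{Z>t\}$, which proves the formula. Minkowski's inequality then gives $\|Z\|_\gamma\le\int_0^\infty\|1_{\{Z>t\}}\|_\gamma\,dt=\cL_\gamma(f)$.

(b) The function $V(s)=\cL^{\KL}_s(f)$ is nonnegative, nondecreasing and concave on $[0,\infty)$. It is finite at $k>0$, hence everywhere. Let $t\ge0$ be a supergradient at $k$, and define $\lambda>0$ by $1/\lambda=t+(u-V(k))/k$. Then $V(s)\le u+(s-k)/\lambda$ for all $s\ge0$. For $Z_N=\min\{Z,N\}$ and $Q\propto e^{\lambda Z_N}\mu$, it follows that
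\[
\log\E_\mu e^{\lambda Z_N}=\lambda\E_QZ_N-\KL(Q\|\mu)\le\lambda u-k .
\]
Let $N\to\infty$.
\end{proof}

\section{Technical Lemmas from Prior Works}

\begin{lemma}\label{lem:prior}
The following statements hold.
\begin{enumerate}
\item[(a)] {\rm(\cite[Theorem II.13]{ds})} Let $G$ be an $N\times n$ standard Gaussian matrix with $N\ge n$. Each of the bounds $s_{\max}(G)\le\sqrt N+\sqrt n+t$ and $s_{\min}(G)\ge\sqrt N-\sqrt n-t$ holds with probability at least $1-e^{-t^2/2}$.
\item[(b)] {\rm(\cite[Theorem 5.6]{blm})} If $G$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\mathbb P(|F(G)-\E F(G)|>t)\le2e^{-t^2/(2L^2)}$.
\item[(c)] {\rm(\cite[Theorem 4.6.1]{versh})} Let an $N\times n$ matrix have independent, centered, isotropic rows of subgaussian norm at most $L$. With probability at least $1-2e^{-t^2}$, its $n$-th singular value is at least $\sqrt N-CL^2(\sqrt n+t)$, where $C$ is absolute.
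\item[(d)] {\rm(Mehler's formula; see \cite{szego})} The monic Hermite polynomials for $N(0,1)$ satisfy, for $0<\omega<1$ and $t\in\R$,
\[
\sum_{r\ge0}\frac{\omega^r\,\mathrm{He}_r(t)^2}{r!}=\frac1{\sqrt{1-\omega^2}}\exp\Big(\frac{\omega t^2}{1+\omega}\Big).
\]
\item[(e)] {\rm(\cite{pagh})} Let each of $n$ items independently receive one uniform cell in each of two tables of size $2n$. With probability $1-O(1/n)$, every item can be assigned one of its two cells so that no cell is used twice.
\end{enumerate}
\end{lemma}

\end{document}
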